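# Logarithmic mixing of Gibbs samplers for well-specified sums of tensor product Gaussian processes above the effective dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A surface in $d$ dimensions can be modeled as a sum of $R$ products of one-dimensional Gaussian processes (GPs). Each Gibbs update is then a one-dimensional GP regression, but the posterior of the factors is not log-concave, and cheap updates say nothing about how many are needed. We analyze the sampler that updates all factors of one coordinate together, with hyperparameters held fixed. Let $D$ be the effective degrees of freedom of the $d$-dimensional GP having the same covariance. For fixed $d$, arbitrary kernels and $n$ arbitrary inputs, suppose that $R$ exceeds $1+D$ by a polylogarithmic factor and that the responses follow the model. We prove that the sampler, started from the prior, reaches the posterior in total variation after logarithmically many sweeps. For responses drawn from the $d$-dimensional GP, its predictions are within total variation distance $\mathcal O(D_*/R)$ of the exact GP predictions on average, up to a negligible term, where $D_*$ also counts the prediction inputs. The number of terms needed is polylogarithmic in $n$ for squared exponential kernels, and $n^{1/(2\nu+1)}$ up to logarithms for products of Matérn-$\nu$ kernels. On grids with fast enough polynomial eigenvalue decay, lower bounds show that the power of $n$ in our condition on $R$ is sharp. We also show that for $d\ge3$ some assumption on the responses is necessary.

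## 1 Introduction

Moran and Wheeler [1] use hierarchical matrices to draw from a one-dimensional GP posterior in near linear time, and they bound the divergence of each draw from the exact conditional law. Their factorizations become expensive when the input dimension $d$ exceeds one. They therefore model surfaces by products of one-dimensional GPs and, following [2], by sums of such products. Sums are needed in general. A single product satisfies $f(s,t)f(s',t')=f(s,t')f(s',t)$, and so does every uniform limit of products, so the support lemma in Section 4.2 of [1] cannot hold with one term.

Two questions are left open for $d>1$. The first is how many Gibbs sweeps are required. The factors are not identifiable, and informative data confine them to a thin neighborhood of a curved set, so one might expect the chain to slow down as the noise decreases. The second is whether the output approximates any $d$-dimensional GP posterior. The discussion in [1] regards the tensor product construction as unsuited to that purpose.

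We show that one quantity, the effective degrees of freedom $D$, governs both questions. Throughout, $d$ and the hyperparameters are fixed, and the $R$ factors belonging to one coordinate are updated as a block.

1. If $R$ exceeds $1+D$ by a polylogarithmic factor and the responses follow the model, the sampler mixes from the prior in logarithmically many sweeps (Theorem 3.2). There is no condition on the inputs or kernels. The noise level enters only through $D$ and through logarithms. A fixed true function is allowed at the price of more terms and sweeps (Corollary 3.3).
2. Under the analogous condition on $R$, and for responses from the $d$-dimensional GP, the sampler reproduces the exact GP predictive distribution with average error of order $D_*/R$ (Theorem 3.4). Here $D_*$ is the effective dimension of the observed and predicted values together.
3. On grids with fast enough polynomial eigenvalue decay, the mixing time of the factors passes from a power of $n$ to a constant as $R$ passes from $Dn^{-\epsilon}$ to $Dn^{\epsilon}$ (Theorem 3.5 and Section 4).

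The mechanism is as follows. An update replaces a block by a fresh prior draw plus a correction that fits the data. The correction has squared norm of order $D$. If it is spread evenly over $R\gg D$ terms, every term is almost redrawn from its prior, and two chains driven by the same random numbers approach each other by a factor of about $\sqrt{D/R}$ per sweep. The main difficulty is to prove that the correction stays evenly spread along a chain that is not stationary.

Section 2 defines the model and reviews earlier guarantees. Section 3 gives the sampler and the theorems. Section 4 evaluates the bounds for standard kernels, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2 Tensor product Gaussian process models

### 2.1 Tensor product regression

Fix $d\ge2$, inputs $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^d$, and covariance kernels $k_1,\dots,k_d$ on the line. Observations of

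$$f(\boldsymbol x)=\frac{\beta}{\sqrt R}\sum_{r=1}^R\prod_{h=1}^d f_{hr}(x_h),\qquad f_{hr}\sim GP(0,k_h)\text{ independently},\tag{1}$$

are made at the inputs with independent $\mathrm N(0,\tau^{-1})$ errors. For every $R$, the covariance of $f$ is $\beta^2\prod_hk_h$. We call the centered Gaussian process with this covariance the *full GP*. Its covariance matrix at the inputs is the entrywise product $K=\beta^2K_1\circ\dots\circ K_d$.

Choose vectors $\phi_{hi}\in\mathbb R^{p_h}$ with Gram matrix $K_h$, and write $f_{hr}(x_{hi})=\phi_{hi}^T\theta_{hr}$. After the responses are multiplied by $\sqrt\tau$, the model becomes

$$y=AX(\theta)+e,\qquad X(\theta)=R^{-1/2}\sum_{r=1}^R\theta_{1r}\otimes\dots\otimes\theta_{dr},\tag{2}$$

where $\theta$ and $e$ are independent standard Gaussian arrays and $(AX)_i=\beta\sqrt\tau\langle\phi_{1i}\otimes\dots\otimes\phi_{di},X\rangle$. The full GP results from replacing $X(\theta)$ by a tensor with independent standard normal entries.

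Our upper bounds hold for any linear map $A:\mathbb R^{p_1}\otimes\dots\otimes\mathbb R^{p_d}\to\mathbb R^n$. Put

$$p=\sum_hp_h,\qquad \Sigma=I+AA^T,\qquad D=\operatorname{tr}(AA^T\Sigma^{-1}).$$

In model (1), $D=\operatorname{tr}\{K(K+\tau^{-1}I)^{-1}\}$, and one may take $p\le dn$. We write $\gamma$ for the prior of $\theta$ and $\pi_y$ for its posterior. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote Euclidean, operator and Frobenius norms.

### 2.2 Existing guarantees

Statistical rates for priors like (1) are given in [3, 4]. They concern the exact posterior.

The closest sampling result that we know is that of Moitra and Risteski [5]. They treat low-rank matrix posteriors at low noise, including sensing and completion under restricted isometry or incoherence conditions. Langevin dynamics started near an optimum is shown to sample the posterior restricted to a neighborhood in polynomial time. Log-Sobolev inequalities are also available for models that average many particles [6]. They assume bounded gradients, and their constants are exponential in the strength of the interaction, which here grows with $n\tau$. Slow mixing of the blocked Gibbs sampler for matrix factorization is observed numerically in [7]. The idea that width simplifies a posterior and can speed up sampling appears, for reparameterized neural networks, in [8]. We know of no earlier logarithmic mixing bound for (1), and of no polynomial one for $d\ge3$.

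Convergence of such priors to a GP as $R\to\infty$ is studied in [9]. Rates for wide neural networks at a fixed set of inputs are obtained from conditional Gaussianity in [10]. For $d=2$ with identity kernels and no noise, total variation thresholds are determined in [11], and central limit theorems for higher order tensors are studied in [12, 13]. Theorem 3.4 allows arbitrary kernels and designs, and its leading term depends only on the effective dimension.

Our proofs use several known devices: pathwise Gaussian conditioning [14], spectral approximation at the effective dimension [15], leave-one-out trajectories from nonconvex optimization [16], one-shot coupling [17], and Lindeberg's replacement method.

## 3 Blocked tensor product sampling algorithm

### 3.1 Gibbs sampler

One *sweep* draws $\theta_h=(\theta_{h1},\dots,\theta_{hR})$ from its full conditional, for $h=1,\dots,d$ in turn. Denote its transition kernel by $P_y$. When $R=1$ these are the factor updates of [1]. Algorithm 1 describes the sampler for model (1) on the original scale, with $\boldsymbol f_{hr}$ the vector of values of $f_{hr}$ at the inputs.

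> **Algorithm 1: Blocked tensor product sampler.**
> Draw all $\boldsymbol f_{hr}$ from the prior. In each sweep, for $h=1,\dots,d$:
> 1. Let $\boldsymbol w_r=\beta R^{-1/2}\prod_{k\ne h}\boldsymbol f_{kr}$, entrywise, for each $r$.
> 2. Sample $\boldsymbol u_r\sim\mathrm N(0,K_h)$ for each $r$, and $\boldsymbol e\sim\mathrm N(0,\tau^{-1}I)$.
> 3. Solve $(K_h\circ\sum_r\boldsymbol w_r\boldsymbol w_r^T+\tau^{-1}I)\boldsymbol a=\boldsymbol y-\boldsymbol e-\sum_r\boldsymbol w_r\circ\boldsymbol u_r$.
> 4. Set $\boldsymbol f_{hr}=\boldsymbol u_r+K_h(\boldsymbol w_r\circ\boldsymbol a)$ for each $r$.

For the analysis we whiten (2). Let $B=\Sigma^{-1/2}A$, $\Omega=\Sigma^{-1}$ and $z=\Sigma^{-1/2}y$. Then

$$z=BX(\theta)+\Omega^{1/2}e,\qquad BB^T+\Omega=I,\qquad \|B\|_F^2=D.$$

When block $h$ is updated, let $\Phi=\Phi(\theta)$ be the matrix of the linear map $\theta_h\mapsto BX(\theta)$, and let $M=\Phi\Phi^T+\Omega$. Both depend only on the other blocks $\theta_{-h}$. Steps 2–4 take the following form.

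**Lemma 3.1.** Let $g^+$ and $e^+$ be new independent standard Gaussian arrays, and put

$$\alpha=M^{-1}(z-\Omega^{1/2}e^+-\Phi g^+),\qquad m^+=\Phi^T\alpha.\tag{3}$$

Then $g^++m^+$ is a draw from the full conditional of $\theta_h$.

*Proof.* Given $z$ and $\theta_{-h}$, this vector is Gaussian with mean $\Phi^TM^{-1}z$ and covariance $I-\Phi^TM^{-1}\Phi$. These are the conditional moments of $\theta_h$ in the linear model $z=\Phi\theta_h+\Omega^{1/2}e$. ∎

### 3.2 Number of sweeps

**Theorem 3.2.** There is a constant $C_d$, depending only on $d$, with the following property. Suppose that

$$L\ge C_d\log(2+n+pR+\|A\|),\qquad R\ge2R_0,\qquad\text{where } R_0=C_d(1+D)L^{3d}.\tag{4}$$

Let $(\theta^*,y)$ be drawn from model (2). Then for every integer

$$t\ge2+\frac{8L}{\log(R/R_0)}\tag{5}$$

we have

$$\mathbb E\|\gamma P_y^t-\pi_y\|_{TV}\le e^{-L}\qquad\text{and}\qquad\mathbb E\|P_y^t(\theta^*,\cdot)-\pi_y\|_{TV}\le e^{-L}.$$

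*Proof.* See Appendix. ∎

The first inequality bounds the burn-in from the prior. The second says that stationary draws $t$ sweeps apart are nearly independent given the data. Both concern the joint law of all factors, including their signs, scales and labels.

The next result allows a fixed true function.

**Corollary 3.3.** Assume (4) and (5), and let $y=y_0+e$ for a fixed $y_0\in\mathbb R^n$. Put $\Lambda=\log\det\Sigma+y_0^T\Sigma^{-1}y_0$. Then

$$\mathbb E\|\gamma P_y^t-\pi_y\|_{TV}\le2e^{\Lambda-L/2}.$$

*Proof.* See Appendix. ∎

If $y_0=AX_0$, then $y_0^T\Sigma^{-1}y_0\le|X_0|^2$. In model (1), this part of $\Lambda$ is therefore at most the squared norm of the true function in the reproducing kernel Hilbert space (RKHS) of the full GP.

### 3.3 Approximation fidelity

Let $y_*=A_*X+e_*\in\mathbb R^{n_*}$ be a vector to be predicted. Here $A_*$ is linear and $e_*$ is independent centered Gaussian noise, possibly zero. Thus $y_*$ may contain future observations or values of $f$ itself. Define

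$$D_*=\operatorname{tr}\{I-\operatorname{Cov}(X\mid y,y_*)\},$$

computed under the full GP. The same formula without $y_*$ gives $D$. Conditioning on $y_*$ subtracts from the covariance a positive semidefinite matrix of rank at most $n_*$ and norm at most one. Hence $D\le D_*\le D+n_*$.

Write $\mathcal Q_R$ for the law of $(y,y_*)$ under (2), and $\mathcal Q_\infty$ for its law under the full GP.

**Theorem 3.4.** Assume (4) and (5), with $n+n_*$ and $D_*$ in place of $n$ and $D$. Then, for a constant $C$ depending only on $d$,

$$\|\mathcal Q_R-\mathcal Q_\infty\|_{TV}\le CD_*/R+e^{-3L}.\tag{6}$$

Moreover, let $y$ be drawn from the full GP. Run $t$ sweeps from the prior, and let $\widehat{\mathcal Q}_y$ be the law of $A_*X(\theta)+e_*$ at the final state. Then

$$\mathbb E\|\widehat{\mathcal Q}_y-\mathcal Q_\infty(\cdot\mid y)\|_{TV}\le3CD_*/R+2e^{-L}.\tag{7}$$

*Proof.* See Appendix. ∎

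### 3.4 Lower bounds

Suppose that the inputs of model (1) form a Cartesian grid. Let $\lambda_{h1}\ge\lambda_{h2}\ge\cdots$ be the eigenvalues of the matrix of $k_h$ on the $h$th axis, followed by zeros. Put

$$\mu_j=\tau\beta^2\lambda_{1j}\prod_{h\ge2}\lambda_{h1},\qquad J=\#\{j:\mu_j\ge1\}.$$

**Theorem 3.5.** There is $c>0$, depending only on $d$, such that the following hold.

(a) On a grid, $\|\mathcal Q_R-\mathcal Q_\infty\|_{TV}\ge c\min(1,J/R)$ for every $R$.

(b) On a grid, with data from (2), $\mathbb E\|P_y^t(\theta^*,\cdot)-\pi_y\|_{TV}\ge1/4$ whenever $t\le c\mu_{2R}^{1/4}$.

(c) Let $d\ge3$, $n=p_1=\dots=p_d=1$ and $A=1$, and fix the response $y=R^{1/3}$. As $R\to\infty$, $\|\gamma P_y^t-\pi_y\|_{TV}\to1$ uniformly over $t\le\exp(R^{1/(12d)})$.

*Proof.* See Appendix. ∎

Part (a) shows that the rate $1/R$ in (6) cannot be improved. It does not give a lower bound for (7). Part (b) concerns the factors, and leaves open whether the surface alone mixes faster. Part (c) has $D=1/2$, so Theorem 3.2 cannot extend to arbitrary responses.

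### 3.5 Additional considerations

**Cost of a sweep.** Sort the inputs by coordinate $h$. If the off-diagonal blocks of $K_h$ have rank at most $k$, those of the matrix in Step 3 have rank at most $kR$. The one-dimensional hierarchical solvers used in [1] then perform the update in $\mathcal O(nk^2R^2\log^2n)$ operations [18]. For half-integer Matérn kernels the rank bound is exact, with $k=\nu+1/2$. Our theorems assume exact conditional draws. If each implemented draw has total variation error at most $\delta$, coupling adds at most $dt\delta$ to the upper bounds.

**Nonseparable covariances.** Consider a finite sum of product kernels, $\sum_{a=1}^q\prod_hk_{ha}$. Take the $h$th feature space to be the direct sum of those of $k_{h1},\dots,k_{hq}$, and let $A$ add the contributions of the $q$ diagonal blocks of the tensor. Each term in (2) is then a sum of $q$ independent products of one-dimensional GPs. Sections 3.2 and 3.3 apply unchanged, with $qR$ products in total. This covers additive models with interactions and finite scale mixtures of squared exponential kernels.

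## 4 Illustrations using standard kernels

Fix $d$, $\beta$, $\tau$ and the length-scales, and let the inputs be arbitrary points of $[0,1]^d$. Implied constants may depend on these fixed quantities. When $R$ is at most polynomial in $n$, we may take $L$ to be a large multiple of $\log n$.

Suppose that $K=K'+K''$, with both parts positive semidefinite and $\operatorname{rank}K'\le q$. The eigenvalues of $K$ after the $q$th sum to at most $\operatorname{tr}K''$. Hence

$$D\le q+\tau\operatorname{tr}K'',\qquad\log\det\Sigma\le q\log(1+\|A\|^2)+\tau\operatorname{tr}K''.\tag{8}$$

### 4.1 Squared exponential kernels

Expand $e^{-\rho(x-x')^2}=e^{-\rho x^2-\rho x'^2}\sum_j(2\rho xx')^j/j!$. Keeping $\mathcal O(\log n)$ terms leaves a covariance kernel with variance at most $1/n$. By (8), $D=\mathcal O(\log^dn)$ and $\log\det\Sigma=\mathcal O(\log^{d+1}n)$.

For data from the model, $\mathcal O(\log^{4d}n)$ terms and $\mathcal O(\log n)$ sweeps therefore give average mixing error at most $1/n$. For a fixed truth in the RKHS, Corollary 3.3 applies with $L$ of order $\log^{d+1}n$, and both counts remain polylogarithmic.

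### 4.2 Matérn kernels

For smoothness $\nu$, the kriging variance from a grid of spacing $2^{-j}$ in $[0,1]$ is $\mathcal O(2^{-2\nu j})$ [19]. Differences of successive kriging predictors split the process into independent pieces of rank $\mathcal O(2^j)$ and variance $\mathcal O(2^{-2\nu j})$.

Multiplying the $d$ expansions writes $K$ as a sum of positive semidefinite matrices. At total level $s$ there are $\mathcal O((1+s)^{d-1})$ of them, each of rank $\mathcal O(2^s)$ and trace $\mathcal O(n2^{-2\nu s})$. Splitting at $2^s\approx n^{1/(2\nu+1)}$ in (8) gives

$$D=\mathcal O\big(n^{1/(2\nu+1)}\log^{d-1}n\big).$$

For data from the model, $\mathcal O(n^{1/(2\nu+1)}\log^{4d-1}n)$ terms and $\mathcal O(\log n)$ sweeps suffice. The power of $n$ does not depend on $d$. In both examples, the bound on $D$ also holds for $D_*$ when $y_*$ consists of up to $n$ further noisy observations.

### 4.3 The transition on a grid

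Take a grid with $n^{1/d}$ points on each axis. Assume that $\lambda_{hj}\asymp n^{1/d}j^{-a}$ for $j\le n^{1/d}$, with $a\ge d$. Then $\mu_j\asymp nj^{-a}$ in this range, and $J\asymp n^{1/a}$. Dyadic grouping as above gives $J/2\le D=\mathcal O(n^{1/a}\log^{d-1}n)$. Fix a small $\epsilon>0$ and draw the data from the model.

| Number of terms | Sweeps to forget a posterior draw | Distance between the laws of $y$ under (2) and the full GP |
|---|---|---|
| $R\le n^{1/a-\epsilon}$ | at least of order $n^{a\epsilon/4}$ | bounded away from zero |
| $R=\lceil n^{1/a+\epsilon}\rceil$ | $\mathcal O(1/\epsilon)$ | $n^{-\epsilon+o(1)}$ |

## 5 Discussion

Once the number of terms is somewhat larger than the effective dimension, and the responses follow the model, the blocked sampler needs only logarithmically many one-dimensional updates. With enough terms it also approximates prediction under the full GP. This supplies, for $d>1$, a counterpart to the fidelity guarantee that [1] gives for $d=1$, together with a bound on the length of the chain.

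The results are asymptotic in character. The constants and logarithmic powers grow quickly with $d$, and we have made no numerical study. With $R$ near $D$, a sweep costs about as much as a method with $D$ inducing points, so we claim no new complexity bound for the full GP itself. We have not analyzed hyperparameter updates or updates of one term at a time. For flat spectra, $D$ can be much larger than $J$, and the least number of terms giving fast mixing remains open.

## Appendix

### A.1 Preliminary bounds

The letter $C$ denotes constants that depend only on $d$, and not on the choice of $C_d$. Set $D_+=1+D$, except in the proof of Theorem 3.5(c), where it is larger. Define

$$\ell=\mathrm e\,(10L)^{d/2},\qquad\kappa=\ell\sqrt{D_+},\qquad\zeta=\ell^2\kappa/\sqrt R,\qquad\vartheta=2^{-d-5}.$$

Under (4), $\zeta^2\le(C/C_d)(R_0/R)$. By taking $C_d$ large, we may thus assume that $\zeta$ is as small as needed. We may also assume that any fixed power of $2+n+pR+\|A\|$ is at most $e^L$.

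We use three standard inequalities.

*Hypercontractivity* [20, Chapter 5]. If $Y$ is a vector of polynomials of degree at most $k$ in Gaussian variables, then for $q\ge2$,

$$(\mathbb E|Y|^q)^{1/q}\le(q-1)^{k/2}(\mathbb E|Y|^2)^{1/2}.$$

The vector case follows from the scalar case by Minkowski's inequality. For $k\le d$, Markov's inequality with $q=10L$ gives

$$\Pr\{|Y|>\ell(\mathbb E|Y|^2)^{1/2}\}\le e^{-10L}.\tag{9}$$

*Matrix Bernstein inequality* [21]. Let $Y_r$ be independent centered symmetric $n\times n$ matrices with $\|Y_r\|\le b$ and $\|\sum_r\mathbb EY_r^2\|\le v$. Then

$$\Pr\Big(\Big\|\sum_rY_r\Big\|\ge u\Big)\le2n\exp\{-u^2/(2v+2bu/3)\}.$$

*Gaussian log-Sobolev inequality* [22]. If $q'$ is a Gaussian density with precision at least $I$, then $\mathcal D_{KL}(q\|q')\le\frac12\mathbb E_q|\nabla\log(q/q')|^2$.

For $S\subseteq\{1,\dots,d\}$ and vectors $v_S=(v_k)_{k\in S}$, let $B[v_S]$ be the map $\bigotimes_{k\notin S}\mathbb R^{p_k}\to\mathbb R^n$ obtained by inserting $v_k$ in slot $k$ of $B$. For empty $S$ this is $B$. The matrix $\Phi(\theta)$ consists of the $R$ column blocks $R^{-1/2}B[\theta_{-h,r}]$. Inserting one further vector $u$ satisfies

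$$\|B[v_S,u]\|_F\le|u|\,\|B[v_S]\|_F,\qquad|B[v_S,u]^Tx|\le|u|\,|B[v_S]^Tx|.\tag{10}$$

For an array $g=(g_{kr})$, write $g_{S,r}=(g_{kr})_{k\in S}$ and $G_{S,r}=B[g_{S,r}]B[g_{S,r}]^T$. If $g$ is standard Gaussian, then $\mathbb EG_{S,r}=BB^T$. Call $g$ *regular* if, for all $S$ and all $j\le R$,

$$\|B[g_{S,j}]\|_F\le\kappa,\qquad\Big\|\frac1R\sum_{r\le j}(G_{S,r}-BB^T)\Big\|\le\frac18.\tag{11}$$

In particular, a regular array satisfies

$$R^{-1}\sum_r|B[g_{S,r}]^Tx|^2\le2|x|^2\qquad(x\in\mathbb R^n).\tag{12}$$

**Lemma A.1.** A standard Gaussian array is regular with probability at least $1-e^{-8L}$.

*Proof.* Since $\mathbb E\operatorname{tr}G_{S,r}=D$, inequality (9) bounds the failure probability of the first condition by $2^dRe^{-10L}$.

Let $\tilde G_r=G_{S,r}\mathbf 1\{\operatorname{tr}G_{S,r}\le\kappa^2\}$. By Cauchy–Schwarz and hypercontractivity,

$$\|\mathbb E\tilde G_r-BB^T\|\le CDe^{-5L}\le1/16.$$

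Also $0\preceq\tilde G_r\preceq\kappa^2I$ and $\mathbb E\tilde G_r^2\preceq\kappa^2I$. Apply Bernstein's inequality to the partial sums of $(\tilde G_r-\mathbb E\tilde G_r)/R$, with $b=v=\kappa^2/R$ and $u=1/16$. Since $R/\kappa^2\ge L/\zeta^2$, a union bound over $S$ and $j$ completes the proof. ∎

The next lemma is deterministic. Fix the block $h$ being updated and a regular array $g$, and define the seminorm

$$|x|_g=\max_r\max_{S\not\ni h}|B[g_{S,r}]^Tx|.$$

**Lemma A.2.** Let $\theta=g+m$. Let $\theta'$ be one of the following:

- the array $g+m'$, in which case put $\iota=0$;
- the array $g+m'$ with one term $r_0$ set to zero, where $m'_{kr_0}=0$ for all $k$, in which case put $\iota=1$.

Assume that $|m_{kr}|,|m'_{kr}|\le\vartheta$ for all $k\ne h$ and all $r$. Put $\delta=\max_{k\ne h}\|m_k-m_k'\|_F$. Use primes for quantities computed at $\theta'$, and let $\Psi=\Phi-\Phi'$. Then:

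(i) $\|M-I\|\le1/2$ and $\|M'-I\|\le1/2$.

(ii) $\|\Phi\|_F\le C\kappa$, and each of the $R$ blocks of $\Phi^Tx$ has norm at most $CR^{-1/2}|x|_g$.

(iii) Apply (3) at both states with the same $z,g^+,e^+$. If $|\Psi g^+|\le\ell\|\Psi\|_F$, then

$$|\alpha-\alpha'|+\|m^+-m'^+\|_F\le C\,\frac{\ell\kappa+|\alpha|_g}{\sqrt R}\,(\delta+\iota).\tag{13}$$

*Proof.* Expand $\Phi(g+m)$ multilinearly into $2^{d-1}$ matrices. Then (ii) follows from (10) and (11).

By (10) and (12), each of these matrices other than $\Phi(g)$ has operator norm at most $\sqrt2\vartheta$. Hence $\|\Phi-\Phi(g)\|\le1/32$. Condition (11) gives $\|\Phi(g)\Phi(g)^T+\Omega-I\|\le1/8$, and so $\|M-I\|\le1/4$. The same holds at $g+m'$. Removing term $r_0$ changes the matrix by at most $\kappa^2/R\le1/4$. This proves (i), which also gives $\|\Phi\|^2,\|\Phi'\|^2\le3/2$.

For (iii), telescope over the slots and expand. The difference $\Phi(g+m)-\Phi(g+m')$ becomes a sum of at most $C$ matrices. Each has column blocks

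$$R^{-1/2}B[g_{S,r},\,u_{S',r},\,m_{kr}-m'_{kr}],\qquad r=1,\dots,R.$$

Here $S,S',\{k\},\{h\}$ partition the slots, and each vector $u_{jr}$ is $m_{jr}$ or $m'_{jr}$. When $\iota=1$, $\Psi$ has in addition the single block $R^{-1/2}B[g_{-h,r_0}]$. We obtain

$$\|\Psi\|_F\le\frac{C\kappa(\delta+\iota)}{\sqrt R},\qquad|\Psi^Tx|\le\frac{C|x|_g(\delta+\iota)}{\sqrt R},\qquad|\Psi a|\le C(\delta+\iota)\max_r|a_r|.\tag{14}$$

The first two bounds follow directly from (10) and (11). For the third, pair one matrix of the sum with a unit vector $x$. By (10), (12) and Cauchy–Schwarz, its contribution is at most

$$R^{-1/2}\sum_r|B[g_{S,r}]^Tx|\,|m_{kr}-m'_{kr}|\,|a_r|\le\sqrt2\,\delta\max_r|a_r|.$$

The additional block contributes at most $\kappa R^{-1/2}|a_{r_0}|\le|a_{r_0}|$.

Finally, $M-M'=\Psi\Phi^T+\Phi'\Psi^T$. Subtracting the two instances of (3) gives

$$M'(\alpha'-\alpha)=\Psi g^++\Psi m^++\Phi'\Psi^T\alpha,\qquad m'^+-m^+=\Phi'^T(\alpha'-\alpha)-\Psi^T\alpha.$$

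By (ii), $\max_r|m_r^+|\le CR^{-1/2}|\alpha|_g$. Now (i) and (14) give (13). ∎

### A.2 Proofs

#### Proof of Theorem 3.2

Distance to stationarity does not increase with $t$. We may therefore take the least integer satisfying (5), so that $t\le3+12L\le e^L$.

**Part 1: the coupling.** We run $R+2$ chains. All use the same $z$, and the same innovations $(g^+,e^+)$ at each update.

- The *main chain* $\theta$ starts from a prior draw independent of $(\theta^*,y)$.
- For each $r$, the *deleted chain* $\theta^{(r)}$ has the same start and follows (3), except that its term $r$ is held at zero in every block.
- The *stationary chain* $\bar\theta$ starts at $\theta^*$.

At any time, let $g_k$ be the latest innovation $g^+$ used for block $k$. Before that block's first update, let it be the main chain's initial value. Then $g$ is a standard Gaussian array independent of $z$.

Write $\theta=g+m$. The deleted chain is $g+m^{(r)}$ with term $r$ set to zero. Its correction $m^{(r)}$ vanishes on term $r$, because the corresponding column block of its matrix $\Phi^{(r)}$ is zero. Initially $m=m^{(r)}=0$.

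At a given update, put $\rho=z-\Omega^{1/2}e^+$ and consider these events.

- (E1) The current array $g$ is regular.
- (E2) $|B^T\rho|\le2\kappa$ and $|\rho|_g\le\ell|B^T\rho|$.
- (E3) $|\Phi g^+|\le\ell\|\Phi\|_F$. Also $|\Psi g^+|\le\ell\|\Psi\|_F$ for the difference $\Psi$ between $\Phi$ and its counterpart in each other chain.
- (E4) $|B[g_{S,r}]^T\alpha^{(r)}|\le\ell|B^T\alpha^{(r)}|$ for all $r$ and all $S\not\ni h$.
- (E5) The stationary chain's new correction satisfies $\max_r|\bar m_r^+|\le2\ell\kappa/\sqrt R$.

Lemma A.1 controls (E1). For (E2), apply (9) twice. The vector $B^T\rho$ is a polynomial of degree at most $d$ with $\mathbb E|B^T\rho|^2\le2D_+$, and $\rho$ is independent of $g$. For (E3), apply (9) conditionally on the past, which determines all the matrices involved.

For (E4), note that the deleted chain never uses the initial values or the innovations of term $r$. Hence $\alpha^{(r)}$ is independent of $g_{S,r}$, and (9) applies conditionally on $\alpha^{(r)}$.

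For (E5), note that $(\bar\theta,z)$ has the model's joint law at every time. By Lemma A.1, except with probability $e^{-8L}$, we have $\bar M\succeq I/2$ and each column block of $\bar\Phi$ has Frobenius norm at most $\kappa/\sqrt R$. This event depends only on $\bar\theta_{-h}$. Given $\bar\theta_{-h}$, we have $z\sim\mathrm N(0,\bar M)$, so $\bar\alpha\sim\mathrm N(0,2\bar M^{-1})$. On the event, $\bar m_r^+$ is thus conditionally Gaussian with second moment at most $4\kappa^2/R$, and (9) applies.

At each update, (E1)–(E5) therefore hold except with probability $e^{-7L}$. They hold throughout the first $e^L$ sweeps except with probability $e^{-5L}$. Parts 2 and 3 take place on the event $\mathcal E$ that they hold during the first $t-1$ sweeps.

**Part 2: the correction stays spread out.** We show by induction over updates that, for all $k$ and $r$,

$$|m_{kr}|\le\vartheta/2,\qquad\|m_k-m_k^{(r)}\|_F\le\vartheta/2.\tag{15}$$

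This holds initially. If it holds before an update, then Lemma A.2 applies to $\theta$ and each $\theta^{(r)}$, with $\delta+\iota\le2$.

Since $M-I=\Phi\Phi^T-BB^T$, we can write

$$\alpha=\rho-M^{-1}(\Phi\Phi^T\rho-BB^T\rho+\Phi g^+).$$

Lemma A.2(ii) gives $|\Phi^T\rho|\le C|\rho|_g$. Using Lemma A.2(i), (E2) and (E3), we get

$$|B^T\alpha|\le C(|\rho|_g+|\Phi g^+|)\le C\ell\kappa.$$

Next use (E4), $\|B[g_{S,r}]\|\le\kappa$, $\|B\|\le1$ and $\ell\le\kappa$. For every $r$ and $S\not\ni h$,

$$|B[g_{S,r}]^T\alpha|\le\ell|B^T\alpha^{(r)}|+\kappa|\alpha-\alpha^{(r)}|\le\ell|B^T\alpha|+2\kappa|\alpha-\alpha^{(r)}|.$$

Taking the maximum and applying (13) yields

$$|\alpha|_g\le C\ell^2\kappa+\frac{C\kappa}{\sqrt R}(\ell\kappa+|\alpha|_g).$$

Since $\kappa/\sqrt R\le\zeta$ is small, the last term can be absorbed. Thus $|\alpha|_g\le C\ell^2\kappa$.

It follows that the coefficient of $\delta+\iota$ in (13) is at most $\eta=C\zeta$, for a suitable $C$. By Lemma A.2(ii), we may also assume $\max_r|m_r^+|\le\eta$. Choose $C_d$ so that

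$$\eta\le\min\{\vartheta/4,\ (R_0/R)^{1/2}\}.$$

Then (13) gives $\|m^+-m^{(r)+}\|_F\le2\eta\le\vartheta/2$, and (15) holds after the update.

**Part 3: contraction.** After one sweep, $\bar\theta=g+\bar m$ with the same $g$ as the main chain. By (E5), $|\bar m_{kr}|\le2\zeta\le\vartheta$ from then on. In particular, $\max_k\|\theta_k-\bar\theta_k\|_F\le\sqrt R$.

At each later update, Lemma A.2 applies with $\iota=0$. By Part 2, the difference in the new block is at most $\eta$ times the largest difference in the other blocks. A full sweep therefore multiplies the largest difference by at most $\eta$. After $t-1$ sweeps, (5) gives

$$|\theta-\bar\theta|\le\sqrt{dR}\,\eta^{t-2}\le\sqrt{dR}\,e^{-4L}\le e^{-3L}.\tag{16}$$

**Part 4: total variation.** Let $U(\theta)=\frac12|\theta|^2+\frac12|y-AX(\theta)|^2$. Let $H(\theta,y)$ be the supremum of $\|\nabla^2U\|$ over the unit ball about $\theta$. The map $X$ and its first two derivatives have norm at most $C(1+|\theta|)^d$. Hence, under the model,

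$$\mathbb EH^2\le(2+n+pR+\|A\|)^C\le e^L.$$

Let $\theta$ and $\bar\theta$ be the states after $t-1$ sweeps, and draw $\theta^+\sim P_y(\bar\theta,\cdot)$. Every full conditional is Gaussian with precision at least $I$. The chain rule and the log-Sobolev inequality give

$$\mathcal D_{KL}\big(P_y(\bar\theta,\cdot)\,\|\,P_y(\theta,\cdot)\big)\le\frac12\sum_h\mathbb E_{\theta^+}\big|\nabla_hU(\theta^+_{\le h},\bar\theta_{>h})-\nabla_hU(\theta^+_{\le h},\theta_{>h})\big|^2.$$

On $\mathcal E$, inequality (16) bounds the $h$th integrand by $e^{-6L}H((\theta^+_{\le h},\bar\theta_{>h}),y)^2$. Unconditionally, the arguments of $H$ have the model's joint law. Pinsker's inequality now gives

$$\mathbb E\|P_y(\bar\theta,\cdot)-P_y(\theta,\cdot)\|_{TV}\le e^{-5L}+(de^{-5L})^{1/2}\le e^{-2L}.$$

Average conditionally on $y$. By convexity, $\mathbb E\|\pi_y-\gamma P_y^t\|_{TV}\le e^{-2L}$. Averaging conditionally on $(y,\theta^*)$ instead gives $\mathbb E\|P_y^t(\theta^*,\cdot)-\gamma P_y^t\|_{TV}\le e^{-2L}$. The triangle inequality completes the proof. ∎

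#### Proof of Corollary 3.3

Under (2), the law of $y$ given $\theta_{-1}$ is $\mathrm N(0,\Sigma_\theta)$, where $\Sigma_\theta=\Sigma^{1/2}M\Sigma^{1/2}\succeq I$ and $\mathbb E\Sigma_\theta=\Sigma$. Concavity gives $\mathbb E\log\det\Sigma_\theta\le\log\det\Sigma$. By Markov's inequality and Lemma A.1, the event

$$\mathcal G=\{\Sigma_\theta\succeq\Sigma/2,\ \ \log\det\Sigma_\theta\le4\log\det\Sigma\}$$

has probability at least $1/2$.

Let $q_0$, $q_\theta$ and $q_R$ be the densities of $\mathrm N(y_0,I)$, of $\mathrm N(0,\Sigma_\theta)$, and of $y$ under (2). Since $2\Sigma_\theta-I\succeq\Sigma_\theta$, a Gaussian integral gives, on $\mathcal G$,

$$\int\frac{q_0^2}{q_\theta}=\frac{\det\Sigma_\theta}{\det(2\Sigma_\theta-I)^{1/2}}\exp\{y_0^T(2\Sigma_\theta-I)^{-1}y_0\}\le e^{2\Lambda}.$$

We have $q_R\ge\frac12\mathbb E(q_\theta\mid\mathcal G)$, so convexity of $1/x$ gives $\int q_0^2/q_R\le2e^{2\Lambda}$. Let $T(y)=\|\gamma P_y^t-\pi_y\|_{TV}\le1$. By Cauchy–Schwarz and Theorem 3.2,

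$$\int Tq_0\le\Big(\int T^2q_R\Big)^{1/2}\Big(\int\frac{q_0^2}{q_R}\Big)^{1/2}\le2e^{\Lambda-L/2}.\qquad\blacksquare$$

#### Proof of Theorem 3.4

The vector $(y,y_*)$ has the same covariance under both models. Whiten it on the range of that covariance. It takes the form $BX+\Omega^{1/2}e$ for new matrices with $BB^T+\Omega=I$ and $\|B\|_F^2=D_*$. The matrix $\Omega$ may be singular, which does not affect Lemma A.1. Let $\xi_r=\bigotimes_h\theta_{hr}$, and let $\Gamma_1,\dots,\Gamma_R$ be independent standard Gaussian tensors.

**Part 1: replacing one term.** Put $a=2B\xi_1/\sqrt R$ and $b=2B\Gamma_1/\sqrt R$, and let $Z\sim\mathrm N(0,I)$ be independent of both. We claim that

$$\|\operatorname{Law}(a+Z)-\operatorname{Law}(b+Z)\|_{TV}\le CD_*/R^2+Ce^{-5L}.\tag{17}$$

For a fixed vector $v$, the density of $v+Z$ relative to that of $Z$ has the Hermite expansion

$$\exp(v^Tx-|v|^2/2)=\sum_{k\ge0}H_k(v,x).$$

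Here $H_k$ is a homogeneous polynomial of degree $k$ in $v$, and

$$\mathbb E\{H_k(v,Z)H_j(v',Z)\}=\mathbf 1_{j=k}(v^Tv')^k/k!.$$

Put $F_v=\sum_{k\ge4}H_k(v,\cdot)$. The vectors $a$ and $b$ are symmetric and have equal covariance, so their moments agree through order three. The difference of their relative densities is therefore $\mathbb EF_a-\mathbb EF_b$.

Let $a'$ be an independent copy of $a$. With function norms taken under the law of $Z$, orthogonality and hypercontractivity give

$$\big\|\mathbb E(F_a\mathbf 1_{|a|\le1})\big\|_2^2\le\mathbb E(a^Ta')^4\le C\{\mathbb E(a^Ta')^2\}^2\le\frac{CD_*^2}{R^4}.$$

The last step uses $\mathbb E(a^Ta')^2=16\operatorname{tr}\{(BB^T)^2\}/R^2$.

For $|v|>1$ we have $\|F_v\|_1\le1+\sum_{k\le3}|v|^k\le5|v|^3$. By (9), $\Pr(|a|>1)\le e^{-10L}$. Cauchy–Schwarz and hypercontractivity then bound the $L^1$ norm of $\mathbb E(F_a\mathbf 1_{|a|>1})$ by $Ce^{-5L}$. The same estimates hold for $b$, proving (17).

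**Part 2: replacing all terms.** Replace the $\xi_r$ by the $\Gamma_r$ one at a time. The two vectors that differ in term $j$ share the summand

$$Y_j=R^{-1/2}B\Big(\sum_{r<j}\xi_r+\sum_{r>j}\Gamma_r\Big)+\Omega^{1/2}e.$$

Condition on $(\theta_{hr})_{h\ge2,\,r<j}$, which is independent of term $j$. Then $Y_j$ is centered Gaussian. By Lemma A.1, except with probability $e^{-8L}$, its covariance is at least $(1-1/8-1/R)I\succeq I/4$.

On that event, $Y_j$ is distributed as $Z/2$ plus an independent vector. Adding an independent vector cannot increase total variation distance, so (17) bounds the effect of the replacement. Summing over $j$ gives $CD_*/R+CRe^{-5L}$, which implies (6).

**Part 3: prediction.** Let $\Delta$ be the left side of (6). Replace the $y$-marginal of $\mathcal Q_R$ by that of $\mathcal Q_\infty$, keeping its conditional laws. This moves $\mathcal Q_R$ by at most $\Delta$. Hence, under the full GP,

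$$\mathbb E\|\mathcal Q_R(\cdot\mid y)-\mathcal Q_\infty(\cdot\mid y)\|_{TV}\le2\Delta.$$

Also $\|\widehat{\mathcal Q}_y-\mathcal Q_R(\cdot\mid y)\|_{TV}\le\|\gamma P_y^t-\pi_y\|_{TV}$. Theorem 3.2 applies because $D\le D_*$. Under the full GP, this last distance therefore has mean at most $e^{-L}+\Delta$. Adding the two bounds gives (7). ∎

#### Proof of Theorem 3.5

On a grid, use the eigenvectors of the axis matrices as bases. After an orthogonal change of coordinates, the data include

$$y_j=\sqrt{\mu_j/R}\,\sum_r\theta_{1r}(j)\prod_{h\ge2}\theta_{hr}(1)+e_j\tag{18}$$

for each $j$ with $\mu_j>0$. Here $\theta_{hr}(j)$ is the $j$th coordinate of $\theta_{hr}$.

**Part (a).** Assume $J\ge1$. For $j\le J$, divide $y_j$ by $\sqrt{\mu_j}$ and add independent Gaussian noise of variance $1-1/\mu_j$. Given $\theta_{-1}$, the results are independent $\mathrm N(0,1+s)$ variables, where

$$s=R^{-1}\sum_r\prod_{h\ge2}\theta_{hr}(1)^2.$$

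Their mean square is $W=(1+s)V$, with $V\sim\chi_J^2/J$ independent of $s$. Under the full GP, the same holds with $s=1$.

We have $\mathbb Es=1$, $\operatorname{Var}s=(3^{d-1}-1)/R\ge2/R$, and $\mathbb E|s-1|^3\le CR^{-3/2}$. Taylor expansion in $s-1$ gives, for $u>0$,

$$\mathbb E_\infty\cos\{u(W-2)\}-\mathbb E_R\cos\{u(W-2)\}\ge\frac{u^2}2\operatorname{Var}(s)\,\mathbb E[V^2\cos\{2u(V-1)\}]-\frac{Cu^3}{R^{3/2}}.$$

The expectation on the right is at least $1-Cu^2/J$. Take $u^2$ to be a small constant times $\min(J,R)$. The right side is then at least $u^2/(4R)$. Since the test function is bounded by one, (a) follows.

**Part (b).** Assume $\mu_{2R}>0$, and follow $x=\theta_{21}(1)$ along the stationary chain. It changes once per sweep. Given $y$ and $\theta_{-2}$ at that update, its old and new values are independent draws from one Gaussian law. The variance $v$ of this law depends only on $\theta_{-2}$.

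Consider the $R$ vectors $(\theta_{1r}(j))_{j\le2R}$. Write the component of the first orthogonal to the others as $\chi u$, where $|u|=1$ and $\chi^2\sim\chi^2_{R+1}$. Let $w=\prod_{h\ge3}\theta_{h1}(1)$, with $w=1$ if $d=2$. By (18), the statistic $\sum_ju_jy_j/\sqrt{\mu_j}$ equals $R^{-1/2}\chi wx$ plus independent Gaussian noise of variance at most $1/\mu_{2R}$.

Conditioning on this statistic alone, rather than on $y$, can only increase the Gaussian conditional variance. Hence

$$\sqrt v\le(1+\mu_{2R}w^2\chi^2/R)^{-1/2}\le(\mu_{2R}w^2\chi^2/R)^{-1/4}.$$

The right side has mean at most $C\mu_{2R}^{-1/4}$. After $t$ sweeps, $\mathbb E|x_t-x_0|\le Ct\mu_{2R}^{-1/4}$. Since $x_0$ is standard normal, $x_t$ has the same sign as $x_0$ with probability at least $3/4$ when $t\le c\mu_{2R}^{1/4}$.

The posterior is invariant under changing the signs of both $\theta_{11}$ and $\theta_{21}$. It therefore gives each sign of $x$ probability $1/2$, which proves (b).

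**Part (c).** Take $L=R^{1/(12d)}$ and $D_+=2R^{2/3}$ in Section A.1. Then $\zeta\to0$ and $L/\log R\to\infty$, so Lemmas A.1 and A.2 hold for large $R$.

The bounds on (E1)–(E4) in the proof of Theorem 3.2 use only two facts about $z$. It is independent of the main chain's start and innovations, and $B^T\rho$ is a Gaussian polynomial of degree at most $d$ with $\mathbb E|B^T\rho|^2\le2D_+$. Both hold here. Part 2 of that proof uses only (E1)–(E4). Thus (15) holds for $e^L$ sweeps with probability tending to one. Since $g$ is standard Gaussian, at any one of these times the chain lies in

$$\mathcal G=\{\theta:\max_{h,r}|\theta_{hr}|\le\log R\}$$

with probability $1-o(1)$, uniformly in the time.

It remains to show that $\pi_y(\mathcal G)\to0$. Under the prior conditioned on $\mathcal G$, the $R$ products are independent, symmetric and bounded by $\log^dR$. Splitting at $X=y/2$ and using Hoeffding's inequality gives

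$$\int_{\mathcal G}e^{-(y-X)^2/2}\,d\gamma\le2\exp\Big\{-\frac{R^{2/3}}{8\log^{2d}R}\Big\}.$$

To bound the normalizing constant from below, require each factor of the first term to lie within $R^{-2}$ of $R^{5/(6d)}$. Require also that the other terms contribute at most $2$ to $X$ in absolute value, which has probability at least $3/4$ by Chebyshev's inequality. Then $|X-y|\le3$ for large $R$. The normalizing constant is therefore at least

$$\exp(-CR^{5/(3d)})\ge\exp(-CR^{5/9}).$$

Since $5/9<2/3$, we conclude that $\pi_y(\mathcal G)\to0$. ∎
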